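\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hn}{\widehat{\mathbf{n}}}

\title{\LARGE \bf Superposition of Stealthy Injection Attacks in Linear Gaussian Systems: A Divergence-Power Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether injection attacks that are stealthy one at a time remain stealthy when applied together. The system is scalar, stable, linear, and Gaussian, and stealthiness is measured by the Kullback--Leibler (KL) divergence rate. The attacks have finite second moments and are jointly independent of the nominal output, but need not be Gaussian or stationary. Let $g(q)=[q-\ln(1+q)]/2$. For mutually independent zero-mean attacks with rates at most $g(Q_1),\ldots,g(Q_m)$, we prove that the largest possible rate of the sum is exactly $g(Q_1+\cdots+Q_m)$. This follows from a sharp inequality of entropy-power type, valid in every dimension. For zero-mean attacks that share a secret key, we find the worst case exactly at zero key rate and above an explicit threshold, and we bound it in between. With a long enough key, two attacks of small rate $R$ can add up to one of rate about $3\sqrt{R}$, instead of about $4R$. Lastly, for independent attacks, the detectability index of the optimal detector is subadditive at every horizon and every false-alarm probability.
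\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) divergence \cite{KL51} governs the error exponents of binary hypothesis tests \cite{CT06}, and for this reason it has become a standard measure of the stealthiness of an attack \cite{Bai17a,Bai17b}. It does not, however, obey a triangle inequality. Two changes to a distribution that are each small in KL divergence may together be large.

In the security of control systems, the damage achievable under a KL budget has been studied for state estimation and for feedback control (see, e.g., \cite{Bai17a,Bai17b,Kung17,Zhang17,Guo18}, and \cite{Dong26,Zhou26} for recent related work). Fang and Zhu \cite{FZ20} considered an injected signal that is independent of the nominal signals, and expressed the stealthiness-distortion tradeoff in terms of power spectra. A feature of their model is that attacks can be added: a sum of independent attacks is again an attack, and for zero-mean attacks the distortions add as well. This raises the following question: If several attackers each respect a stealthiness budget, how detectable can they be together? The dual question is: How small must the individual budgets be to guarantee a given joint level of stealthiness?

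In this paper, we answer these questions for the scalar system of \cite{FZ20}, with attacks that have finite second moments and are jointly independent of the nominal output. For mutually independent zero-mean attacks, we obtain the exact worst case, also when budgets are imposed on arbitrary coalitions of attackers (Theorem~\ref{t1}). It is attained by Gaussian attacks whose effect has the spectral shape of the nominal output. For zero-mean attacks sharing a secret key, we obtain the exact worst case when the key rate is zero or at least an explicit threshold (Theorem~\ref{t2}). In the latter regime it is attained by codewords, and an analysis restricted to Gaussian attacks gives the wrong order of magnitude for small budgets. For intermediate key rates we have only upper and lower bounds. We also prove a non-asymptotic superposition law for the detection probability of independent attacks (Theorem~\ref{t3}).

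The closest result that we know is the relaxed triangle inequality for three Gaussian distributions \cite{Zhang23}, whose sharp form is due to Xiao et al.\ \cite{Xiao26}. With $g$ as in the abstract, it bounds the effect of two steps of divergence $\Delta_1$ and $\Delta_2$ by $\Delta_1+\Delta_2+g^{-1}(\Delta_1)g^{-1}(\Delta_2)/2$. This grows quadratically with the horizon when $\Delta_1$ and $\Delta_2$ grow linearly, so it gives no bound on the rate, even for Gaussian attacks. In covert multiple access \cite{AB19}, the divergence constraint is placed on the joint signal from the outset.

Our problem is also related to the entropy power inequality \cite{Stam59} and its versions for subset sums \cite{MB07,MG19}. The difference is that all attackers hide in the same noise. One therefore needs a lower bound on the entropy of $\bxi_1+\bxi_2+\bz$ in terms of those of $\bxi_1+\bz$ and $\bxi_2+\bz$, where $\bz$ is Gaussian. The three-summand inequality of \cite{Cou18} goes in the other direction, and the natural candidate, supermodularity of entropy power, is false \cite{MG19}. Our proof uses Stam's method of projection and integration, in the estimation-theoretic form of Verd\'u and Guo \cite{VG06}, with a separate Gaussian reference for each coalition.

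Section~II collects the tools that we need. Section~III states and proves the results, and Section~IV concludes.

\section{Preliminaries}

Random quantities are written in boldface and are assumed to have finite second moments. They are zero-mean only where this is stated. For a random vector $\bxi\in\mathbb{R}^d$, we write $\|\bxi\|=(\E[\bxi^{\mathrm T}\bxi])^{1/2}$. The letter $\bz$, with or without primes, denotes a standard Gaussian vector that is independent of the signals to which it is added. Entropy $H$ and mutual information $I$ are in nats, $\Phi$ is the standard Gaussian distribution function, and $[m]=\{1,\ldots,m\}$.

\begin{definition}
For densities $p$ and $p'$, let $\KL(p\|p')=\int p\ln(p/p')$. For scalar processes, let
\[
\KL_\infty(p_{\widehat{\by}}\|p_{\by})=\limsup_{k\to\infty}\frac{\KL(p_{\widehat{\by}_{0,\ldots,k}}\|p_{\by_{0,\ldots,k}})}{k+1}.
\]
\end{definition}

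The function
\[
g(q)=\tfrac12\left[q-\ln(1+q)\right]
\]
is a continuous increasing bijection of $[0,\infty)$. It is the integrand in the tradeoff of \cite{FZ20}, and $1+g^{-1}$ is the function $\bar\delta$ of \cite{Bai17b}.

\begin{definition}
For $\bxi\in\mathbb{R}^d$, let
\[
K(\bxi)=\KL(p_{\bxi+\bz}\|p_{\bz}),\qquad I(\bxi)=I(\bxi;\bxi+\bz),\qquad Q(\bxi)=g^{-1}\left(K(\bxi)/d\right).
\]
We call $Q(\bxi)$ the divergence power of $\bxi$.
\end{definition}

A zero-mean Gaussian vector with covariance $qI_d$ has $K=dg(q)$. Hence $Q(\bxi)$ is the variance of the white Gaussian signal with the same divergence as $\bxi$. The next lemma gathers standard facts (see, e.g., \cite{CT06}).

\begin{lemma}\label{basic}
For every $\bxi\in\mathbb{R}^d$,
\begin{equation}\label{KI}
K(\bxi)+I(\bxi)=\tfrac12\|\bxi\|^2,\qquad \|\bxi\|^2\le dQ(\bxi).
\end{equation}
If $\bxi$ and $\bxi'$ are independent and zero-mean, then
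\begin{equation}\label{super}
K(\bxi+\bxi')\ge K(\bxi)+K(\bxi').
\end{equation}
\end{lemma}

\begin{proof}
The identity follows by expanding $\ln p_{\bz}$, since $I(\bxi)$ is the difference between the differential entropies of $\bxi+\bz$ and $\bz$. The capacity bound $I(\bxi)\le\frac d2\ln(1+\|\bxi\|^2/d)$ then gives $K(\bxi)\ge dg(\|\bxi\|^2/d)$. Finally, with $\br=\bxi+\bxi'+\bz$,
\[
I(\bxi+\bxi')=I(\bxi;\br)+I(\bxi';\br\mid\bxi)\le I(\bxi)+I(\bxi'),
\]
while the second moments add.
\end{proof}

We will use the relation between mutual information and minimum mean-square error \cite{GSV05}.

\begin{lemma}\label{immse}
For every $\bxi\in\mathbb{R}^d$ and $s\ge0$,
\[
I(\sqrt s\,\bxi)=\frac12\int_0^s\left\|\bxi-\E[\bxi\mid\sqrt t\,\bxi+\bz]\right\|^2\mathrm{d}t.
\]
\end{lemma}

The following is a form of the integrated de Bruijn identity (cf.\ \cite{Bar86}). We prove it in the parametrization that we need.

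\begin{lemma}\label{rep}
For $q\ge0$, define $\Psi_q(\bxi)\ge0$ by $\Psi_q^2(\bxi)=(1+q)\,\KL(p_{\bxi+\bz}\|p_{\sqrt{1+q}\,\bz})$. Then
\begin{equation}\label{alg}
\Psi_q^2(\bxi)=(1+q)\left[K(\bxi)-dg(q)\right]+\frac q2\left(dq-\|\bxi\|^2\right).
\end{equation}
Moreover, with $\nu=1+(1-t)q$,
\begin{equation}\label{int}
\Psi_q^2(\bxi)=\frac12\int_0^1\left\|\E\left[\bxi-q\sqrt{t/\nu}\,\bz\ \middle|\ \sqrt t\,\bxi+\sqrt\nu\,\bz\right]\right\|^2\mathrm{d}t.
\end{equation}
\end{lemma}

\begin{proof}
Changing the reference density gives
\[
\KL(p_{\bxi+\bz}\|p_{\sqrt{1+q}\,\bz})=K(\bxi)+\frac d2\ln(1+q)-\frac{q\,(d+\|\bxi\|^2)}{2(1+q)},
\]
which rearranges to \eqref{alg}.

For \eqref{int}, let $\br=\sqrt t\,\bxi+\sqrt\nu\,\bz$ and $\varepsilon=\|\bxi-\E[\bxi\mid\br]\|^2$. Consider
\[
f(t)=\KL(p_{\br}\|p_{\sqrt{1+q}\,\bz})=-I\big(\sqrt{t/\nu}\,\bxi\big)-\frac d2\ln\frac{\nu}{1+q}-\frac d2+\frac{t\|\bxi\|^2+d\nu}{2(1+q)}.
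\]
We have $f(0)=0$ and $(1+q)f(1)=\Psi_q^2(\bxi)$. The derivative of $t/\nu$ is $(1+q)/\nu^2$. By Lemma~\ref{immse}, $f$ is absolutely continuous, and almost everywhere
\begin{equation}\label{der}
2(1+q)f'(t)=\|\bxi\|^2+\frac{d\,tq^2}{\nu}-\frac{(1+q)^2}{\nu^2}\,\varepsilon.
\end{equation}
Now put
\[
\bet=\bxi-q\sqrt{t/\nu}\,\bz=\frac{1+q}{\nu}\,\bxi-\frac{q\sqrt t}{\nu}\,\br.
\]
The first expression shows that $\|\bet\|^2=\|\bxi\|^2+d\,tq^2/\nu$. The second shows that $\|\bet-\E[\bet\mid\br]\|^2=(1+q)^2\varepsilon/\nu^2$. Thus the right-hand side of \eqref{der} equals $\|\E[\bet\mid\br]\|^2$, and integration gives \eqref{int}.
\end{proof}

Lastly, we recall Ehrhard's inequality \cite{Ehr83}.

\begin{lemma}\label{ehr}
For closed convex sets $B,B'\subseteq\mathbb{R}^d$ of Gaussian measure in $(0,1)$, and for $0<\lambda<1$,
\[
\Phi^{-1}\big(\Pr[\bz\in\lambda B+(1-\lambda)B']\big)\ge\lambda\,\Phi^{-1}\big(\Pr[\bz\in B]\big)+(1-\lambda)\,\Phi^{-1}\big(\Pr[\bz\in B']\big).
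\]
\end{lemma}

\section{Stealthiness under Superposition and Worst-Case Attacks}

In this section, we bound the joint stealthiness of several attacks in terms of their separate stealthiness, and we identify the attacks that combine worst. As in \cite{FZ20}, consider the scalar system
\[
\left\{\begin{array}{rcl}
\mathbf{x}_{k+1}&=&a\mathbf{x}_k+b\mathbf{u}_k+\mathbf{w}_k,\\
\by_k&=&c\mathbf{x}_k+\mathbf{v}_k,
\end{array}\right.
\]
with $|a|<1$ and $b,c\ne0$. The processes $\{\mathbf u_k\}$, $\{\mathbf w_k\}$, and $\{\mathbf v_k\}$ are mutually independent, zero-mean, stationary, and Gaussian. The input has power spectrum $S_{\mathbf u}(\omega)$, and the two noises are white, with variances $\sigma_{\mathbf w}^2$ and $\sigma_{\mathbf v}^2>0$. The system is in steady state, so $\{\by_k\}$ is Gaussian with power spectrum
\[
S_{\by}(\omega)=\frac{c^2\left[b^2S_{\mathbf u}(\omega)+\sigma_{\mathbf w}^2\right]}{|\mathrm e^{\mathrm j\omega}-a|^2}+\sigma_{\mathbf v}^2.
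\]

An attack $\{\mathbf n_k\}$ added to the input changes the output to $\widehat{\by}_k=\by_k+\hn_k$, where $\hn_{k+1}=a\hn_k+bc\,\mathbf n_k$. We call $\{\hn_k\}$ its footprint. The output is observed for $k\ge0$, and the attack may have started earlier. Every process is a footprint, namely that of $\mathbf n_k=(\hn_{k+1}-a\hn_k)/(bc)$, so we identify attacks with their footprints.

Suppose now that there are $m$ attackers, with footprints $\{\hn_k^{(i)}\}$, $i\in[m]$. Throughout, the collection of all footprints is independent of $\{\by_k\}$. If only the coalition $A\subseteq[m]$ is active, then the output and its KL divergence rate are
\[
\widehat{\by}^A_k=\by_k+\sum_{i\in A}\hn_k^{(i)},\qquad \mathsf R(A)=\KL_\infty(p_{\widehat{\by}^A}\|p_{\by}).
\]

It is convenient to whiten the output. For a horizon $d=k+1$, let $L$ be the lower-triangular Cholesky factor of the covariance of $\by_{0,\ldots,k}$, and put
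\begin{equation}\label{white}
\bz=L^{-1}\by_{0,\ldots,k},\qquad \bxi_i=L^{-1}\hn^{(i)}_{0,\ldots,k},\qquad \bxi_A=\sum_{i\in A}\bxi_i.
\end{equation}
Invertible maps preserve KL divergence, so $\mathsf R(A)=\limsup_{d\to\infty}K(\bxi_A)/d$. The Cholesky factors for different horizons are nested. Hence whitening is a bijection on infinite sequences, and an attack may also be specified by its whitened footprint.

Suppose that certain coalitions, for instance the single attackers, are known to be stealthy. How large can $\mathsf R([m])$ be, and which attacks make it largest? Our first theorem settles this for independent zero-mean attacks.

\begin{theorem}\label{t1}
Let $\mathcal C$ be a family of nonempty sets with union $[m]$, and let $R_A\in[0,\infty)$ for $A\in\mathcal C$. Over all mutually independent zero-mean attacks with $\mathsf R(A)\le R_A$ for all $A\in\mathcal C$,
\[
\max\mathsf R([m])=g(Q^\star),
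\]
where
\begin{equation}\label{LP}
Q^\star=\max\Big\{\sum_{i=1}^mq_i:\ q_i\ge0,\ \ \sum_{i\in A}q_i\le g^{-1}(R_A)\text{ for all }A\in\mathcal C\Big\}.
\end{equation}
In particular, under individual budgets $\mathsf R(\{i\})\le R_i$,
\begin{equation}\label{main}
\max\mathsf R([m])=g\left(g^{-1}(R_1)+\cdots+g^{-1}(R_m)\right).
\end{equation}
If $(q_i^\star)$ solves \eqref{LP}, then the maximum is attained by independent stationary Gaussian attacks with power spectra
\begin{equation}\label{spec}
S_{\mathbf n^{(i)}}(\omega)=q_i^\star\,\frac{|\mathrm e^{\mathrm j\omega}-a|^2}{b^2c^2}\,S_{\by}(\omega).
\end{equation}
Moreover, in every dimension $d$, independent zero-mean vectors $\bxi_1,\ldots,\bxi_m\in\mathbb{R}^d$ satisfy the divergence-power inequality
\begin{equation}\label{DPI}
Q(\bxi_{[m]})\le\sum_{A\subseteq[m]}\beta_A\,Q(\bxi_A)
\end{equation}
whenever $\beta_A\ge0$ and $\sum_{A\ni i}\beta_A\ge1$ for every $i$. If $m\ge2$ and no $\bxi_i$ is almost surely zero, then $Q(\bxi_{[m]})=\sum_iQ(\bxi_i)$ holds if and only if each $\bxi_i$ is Gaussian with covariance a multiple of the identity.
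\end{theorem}

\begin{proof}
We treat the static inequality first and the dynamical system afterwards. Write $\bxi=\bxi_{[m]}$. Weights as in \eqref{DPI} are called a fractional cover. They are called a fractional partition if $\sum_{A\ni i}\beta_A=1$ for every $i$. Sums over $A$ are restricted to nonempty sets of positive weight.

\emph{Step 1: A triangle inequality.} Let $\bxi_1,\ldots,\bxi_m$ be independent, with arbitrary means, and let $\beta$ be a fractional partition. Let $q_A\ge0$ be numbers such that
\begin{equation}\label{cond}
q_A\le q:=\sum_{B}\beta_Bq_B\quad\text{whenever }\beta_A>0.
\end{equation}
We claim that
\begin{equation}\label{tri}
\Psi_q(\bxi)\le\sum_A\beta_A\Psi_{q_A}(\bxi_A).
\end{equation}
Fix $t\in(0,1)$, and put $\nu=1+(1-t)q$ and $\br=\sqrt t\,\bxi+\sqrt\nu\,\bz$. Define
\[
\mathbf e_A=\E\left[\bxi_A-q_A\sqrt{t/\nu}\,\bz\ \middle|\ \br\right].
\]
Since $\sum_A\beta_A\bxi_A=\bxi$ and $\sum_A\beta_Aq_A=q$, the conditional expectation in the formula \eqref{int} for $\Psi_q^2(\bxi)$ equals $\sum_A\beta_A\mathbf e_A$.

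To bound $\|\mathbf e_A\|$ for a fixed $A$, let $\nu_A=1+(1-t)q_A\le\nu$. Realize $\bz$ through
\[
\sqrt\nu\,\bz=\sqrt{\nu_A}\,\bz'+\sqrt{\nu-\nu_A}\,\bz'',
\]
with $\bz'$ and $\bz''$ independent, and set
\[
\br_A=\sqrt t\,\bxi_A+\sqrt{\nu_A}\,\bz',\qquad \bet_A=\bxi_A-q_A\sqrt{t/\nu_A}\,\bz'.
\]
We have $\E[\bz'\mid\bz,\bxi_1,\ldots,\bxi_m]=\sqrt{\nu_A/\nu}\,\bz$, and therefore $\E[\bet_A\mid\br]=\mathbf e_A$. The difference
\[
\br-\br_A=\sqrt t\,\bxi_{[m]\setminus A}+\sqrt{\nu-\nu_A}\,\bz''
\]
is independent of $(\bet_A,\br_A)$, so $\E[\bet_A\mid\br_A,\br]=\E[\bet_A\mid\br_A]$. Consequently,
\begin{equation}\label{proj}
\mathbf e_A=\E\big[\,\E[\bet_A\mid\br_A]\ \big|\ \br\,\big],\qquad \|\mathbf e_A\|\le\|\E[\bet_A\mid\br_A]\|.
\end{equation}
By \eqref{int}, $\Psi_{q_A}^2(\bxi_A)=\frac12\int_0^1\|\E[\bet_A\mid\br_A]\|^2\,\mathrm dt$. Minkowski's inequality now yields
\begin{equation}\label{mink}
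\Psi_q(\bxi)\le\sum_A\beta_A\Big(\frac12\int_0^1\|\mathbf e_A\|^2\,\mathrm dt\Big)^{1/2}\le\sum_A\beta_A\Psi_{q_A}(\bxi_A),
\end{equation}
which is \eqref{tri}.

\emph{Step 2: Choice of the references.} Assume in addition that the $\bxi_i$ are zero-mean. Take $q_A=Q(\bxi_A)$, and suppose for now that \eqref{cond} holds. By \eqref{alg} and \eqref{KI},
\[
\Psi_{q_A}^2(\bxi_A)=\frac{q_A}{2}\left(dq_A-\|\bxi_A\|^2\right),\qquad dq_A-\|\bxi_A\|^2\ge0.
\]
The summands are orthogonal, so $\sum_A\beta_A\|\bxi_A\|^2=\|\bxi\|^2$. From \eqref{tri} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\Psi_q^2(\bxi)\le\frac12\Big(\sum_A\beta_Aq_A\Big)\sum_A\beta_A\left(dq_A-\|\bxi_A\|^2\right)=\frac q2\left(dq-\|\bxi\|^2\right).
\end{equation}
Comparison with \eqref{alg} gives $K(\bxi)\le dg(q)$. This is \eqref{DPI}.

\emph{Step 3: General covers.} We prove \eqref{DPI} in general by induction on $m$. The case $m=1$ is trivial. By \eqref{super}, $Q(\bxi_A)$ is nondecreasing in $A$.

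If an index $i$ is covered with total weight above one, move the excess from sets $A\ni i$ to the sets $A\setminus\{i\}$. This does not increase the right-hand side of \eqref{DPI}, and it does not change the coverage of the other indices. We may thus assume that $\beta$ is a fractional partition.

If $\beta_{[m]}=1$, there is nothing to prove. Otherwise, subtract $\beta_{[m]}Q(\bxi)$ from both sides and divide by $1-\beta_{[m]}$. This leaves a fractional partition by proper subsets. For any nonempty proper subset $B$, the sets $A\cap B$ with weights $\beta_A$ form a fractional cover of $B$. The induction hypothesis and monotonicity give
\[
Q(\bxi_B)\le\sum_A\beta_AQ(\bxi_{A\cap B})\le\sum_A\beta_AQ(\bxi_A).
\]
Hence \eqref{cond} holds, and Step~2 applies.

\emph{Step 4: Equality.} White Gaussian vectors give equality, because their variances add. Conversely, suppose that $Q(\bxi)=\sum_iQ(\bxi_i)$, where $m\ge2$ and no $\bxi_i$ vanishes. Use the partition into singletons, for which $0<q_A<q$. Equality holds in \eqref{CS}, and hence throughout \eqref{mink}. For each singleton $A$ and almost every $t$, the two norms in \eqref{proj} are then equal. Therefore $\E[\bet_A\mid\br_A]=\mathbf e_A$ almost surely.

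Since $\nu>\nu_A$, the pair $(\br_A,\br)$ has an everywhere positive density. A function of $\br_A$ that equals a function of $\br$ almost surely must thus be constant. Here the constant is $\E[\bet_A]=0$. It follows that $\Psi_{q_A}(\bxi_A)=0$, so $\bxi_A+\bz$ is Gaussian with covariance $(1+q_A)I_d$. Dividing characteristic functions shows that $\bxi_A$ is Gaussian with covariance $q_AI_d$.

\emph{Step 5: The dynamical system.} Apply \eqref{DPI} to the vectors in \eqref{white} and let $d\to\infty$. Since $g^{-1}$ is continuous and increasing,
\[
g^{-1}(\mathsf R([m]))\le\sum_{A\in\mathcal C}\beta_A\,g^{-1}(R_A)
\]
for every fractional cover supported on $\mathcal C$. By linear programming duality, the minimum of the right-hand side is $Q^\star$.

For attainment, let the footprint of attacker $i$ be $\sqrt{q_i^\star}$ times its own independent copy of $\{\by_k\}$. The corresponding input has spectrum \eqref{spec}. Each $\bxi_A$ is then white Gaussian, so $\mathsf R(A)=g(\sum_{i\in A}q_i^\star)$ for every $A$. All budgets are met, and $\mathsf R([m])=g(Q^\star)$.
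\end{proof}

Note that the worst-case rate does not depend on the system parameters. The worst footprints have spectra proportional to $S_{\by}$, whereas the footprint that maximizes distortion in \cite{FZ20} has spectrum $\zeta S_{\by}^2/(1-\zeta S_{\by})$ for a constant $\zeta$. As an example with coalitions, if every set of $\ell$ attackers has rate at most $R$, then the worst joint rate is $g(m\,g^{-1}(R)/\ell)$.

Taking all $q_A=0$ in \eqref{tri} gives, for independent vectors with arbitrary means,
\begin{equation}\label{root}
\sqrt{K(\bxi_1+\cdots+\bxi_m)}\le\sqrt{K(\bxi_1)}+\cdots+\sqrt{K(\bxi_m)}.
\end{equation}
This special case needs only Lemma~\ref{immse} and a conditioning argument of the kind used in \cite{VG06}.

What changes if the attackers coordinate in advance? We say that they use key rate at most $\rho\in[0,\infty)$ if, for each $k$, there is a discrete random variable $\bka_k$ given which the $m$ footprints up to time $k$ are conditionally independent, and
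\[
\limsup_{k\to\infty}\frac{H(\bka_k)}{k+1}\le\rho.
\]
The keys and footprints are jointly independent of $\{\by_k\}$, and the detector does not see the keys. For $\rho=\infty$, we allow any dependence among the footprints.

\begin{theorem}\label{t2}
Let $R_1,\ldots,R_m\in[0,\infty)$. Let $F(\rho)$ be the supremum of $\mathsf R([m])$ over zero-mean attacks with key rate at most $\rho$ and $\mathsf R(\{i\})\le R_i$ for all $i$. Put
\[
Q_i=g^{-1}(R_i),\qquad C_i=\tfrac12\ln(1+Q_i),\qquad \rho_i=\min\{\rho,C_i\},\qquad \bar\rho=\max_i\rho_i.
\]
Then, for every $\rho\in[0,\infty]$,
\begin{equation}\label{sand}
\Big(\sum_i\sqrt{R_i+\rho_i}\Big)^2-\bar\rho\ \le\ F(\rho)\ \le\ \Big(\sum_i\sqrt{R_i+\rho_i}\Big)^2.
\end{equation}
The lower bound is exact, and is attained, when $\rho=0$ and when $\rho\ge\max_iC_i$. That is,
\begin{align}
F(0)&=\Big(\sum_i\sqrt{R_i}\Big)^2,\label{zero}\\
F(\rho)&=\frac12\Big(\sum_i\sqrt{Q_i}\Big)^2-\frac12\ln\Big(1+\max_iQ_i\Big),\qquad \max_iC_i\le\rho\le\infty.\label{full}
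\end{align}
\end{theorem}

\begin{proof}
Note that $R_i+C_i=Q_i/2$. By \eqref{KI}, the budgets imply
\begin{equation}\label{pow}
\limsup_{d\to\infty}\|\bxi_i\|^2/d\le Q_i.
\end{equation}

\emph{Step 1: The upper bound in \eqref{sand}.} Let $K(\cdot\mid\bka)$ denote $K$ evaluated under the conditional law given $\bka=\bka_k$, and then averaged over $\bka$. Apply \eqref{root} for each value of the key. Convexity of the KL divergence and Minkowski's inequality give
\[
\sqrt{K(\bxi_{[m]})}\le\sqrt{K(\bxi_{[m]}\mid\bka)}\le\sum_i\sqrt{K(\bxi_i\mid\bka)}.
\]
Furthermore,
\[
K(\bxi_i\mid\bka)=K(\bxi_i)+I(\bka;\bxi_i+\bz)\le K(\bxi_i)+H(\bka),
\]
and $K(\bxi_i\mid\bka)\le\|\bxi_i\|^2/2$ by \eqref{KI}. Hence
\[
\limsup_{d\to\infty} K(\bxi_i\mid\bka)/d\le\min\{R_i+\rho,\ Q_i/2\}=R_i+\rho_i.
\]
This proves the upper bound for finite $\rho$. The case $\rho=\infty$ is covered by the next step.

\emph{Step 2: The upper bound in \eqref{full}.} We show that arbitrarily dependent $\bxi,\bxi'\in\mathbb{R}^d$ satisfy
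\begin{equation}\label{dep}
K(\bxi+\bxi')\le K(\bxi)+\|\bxi\|\,\|\bxi'\|+\tfrac12\|\bxi'\|^2.
\end{equation}
This is a continuity estimate in the spirit of \cite{PW16}. It is immediate from \eqref{KI} if either vector vanishes. Otherwise, put
\[
N=\|\bxi\|+\|\bxi'\|,\qquad \lambda=\|\bxi\|/N,\qquad \bet=(1-\lambda)\bxi-\lambda\bxi'.
\]
Expanding the squares gives $\|\bet\|^2=\lambda(1-\lambda)\left(N^2-\|\bxi+\bxi'\|^2\right)$. With $\bz=\lambda\bz'+\sqrt{1-\lambda^2}\,\bz''$, we have
\[
\bxi+\bz=\lambda\left(\bxi+\bxi'+\bz'\right)+\big(\bet+\sqrt{1-\lambda^2}\,\bz''\big).
\]
The two bracketed observations have independent noises, so the information that they carry jointly about $(\bxi,\bxi')$ is at most the sum of what they carry separately. By data processing and \eqref{KI},
\[
I(\bxi)\le I(\bxi+\bxi')+\frac{\|\bet\|^2}{2(1-\lambda^2)}\le I(\bxi+\bxi')+\frac{N^2-\|\bxi+\bxi'\|^2}{2}.
\]
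This says that $K(\bxi+\bxi')\le N^2/2-I(\bxi)$, which is \eqref{dep}.

Number the attackers so that $Q_1$ is largest. Apply \eqref{dep} to $\bxi_1$ and $\bxi_2+\cdots+\bxi_m$. By \eqref{pow},
\[
\mathsf R([m])\le R_1+\frac12\Big(\sum_i\sqrt{Q_i}\Big)^2-\frac{Q_1}2=\frac12\Big(\sum_i\sqrt{Q_i}\Big)^2-C_1.
\]

\emph{Step 3: A common codebook.} For the lower bound, all attackers send multiples of one secret codeword. The behavior of random codebooks needed here is known from channel resolvability \cite{HV93,Hay06} (see also \cite{MGS10}), and we include the short argument.

For a block length $\ell$, draw $M=\lfloor\mathrm e^{\ell\bar\rho}\rfloor$ independent standard Gaussian codewords $\bth_1,\ldots,\bth_M\in\mathbb{R}^\ell$. Given the codebook, let $\bs$ be a uniformly chosen codeword, and put $V=\|\bs\|^2/\ell$. Both $V$ and $K(\sqrt q\,\bs)$ are functions of the codebook, and $\E|V-1|\to0$ as $\ell\to\infty$. Define the Lipschitz function
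\[
G(q)=\max\{g(q),\ q/2-\bar\rho\}.
\]
By \eqref{KI} and $I(\sqrt q\,\bs)\le\ln M$, every codebook satisfies
\begin{equation}\label{low}
K(\sqrt q\,\bs)/\ell\ge G(qV).
\end{equation}

For the reverse bound, fix $q\ge0$. Let $\gamma$ be the density of $\sqrt{1+q}\,\bz$, and put
\[
\br=\sqrt q\,\bth_1+\bz,\qquad \boldsymbol\iota=\ln\frac{p_{\bz}(\br-\sqrt q\,\bth_1)}{\gamma(\br)}.
\]
Average \eqref{alg} over the codebook, using $\E V=1$, and then apply Jensen's inequality to $\bth_2,\ldots,\bth_M$. This gives
\[
\E K(\sqrt q\,\bs)-\ell g(q)=\E\ln\frac{\sum_jp_{\bz}(\br-\sqrt q\,\bth_j)}{M\gamma(\br)}\le\E\ln\Big(1+\frac{\mathrm e^{\boldsymbol\iota}}M\Big)\le\ln2+\E(\boldsymbol\iota-\ln M)^+.
\]
The variable $\boldsymbol\iota$ is a sum of $\ell$ independent, identically distributed terms with mean $\frac12\ln(1+q)$ and finite variance. Therefore $\E K(\sqrt q\,\bs)/\ell\le G(q)+o(1)$. The nonnegative difference between the two sides of \eqref{low} thus tends to zero in mean, and so $K(\sqrt q\,\bs)/\ell\to G(q)$ in mean.

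Put $q_i=2(R_i+\rho_i)$. If $\rho\ge C_i$, then $q_i=Q_i$ and $\bar\rho\ge C_i$. If $\rho<C_i$, then $q_i<Q_i$ and $\bar\rho=\rho$. In both cases $G(q_i)=R_i$. We can consequently fix one codebook for each $\ell$ so that
\[
V\to1,\qquad K(\sqrt{q_i}\,\bs)/\ell\to R_i\quad\text{for all }i.
\]

\emph{Step 4: The attacks.} Concatenate independently chosen codewords from these codebooks, with lengths $1,2,3,\ldots$. Let the whitened footprint of attacker $i$ be $\sqrt{q_i}$ times this common sequence. The divergence is additive over blocks and nondecreasing in the horizon, and the ratio of successive block endpoints tends to one. Hence $\mathsf R(\{i\})=R_i$.

Multiply the common sequence by a single independent fair sign. The attacks become zero-mean. By convexity and the symmetry of $\bz$, their individual divergences do not increase.

Let $\bka_k$ consist of the sign and the indices of the codewords begun by time $k$. It determines all footprints up to time $k$, and its rate is at most $\bar\rho\le\rho$. In particular, $I(\bxi_{[m]})\le H(\bka_k)$. The common sequence has asymptotic power one, so \eqref{KI} gives
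\[
\mathsf R([m])\ge\frac12\Big(\sum_i\sqrt{q_i}\Big)^2-\bar\rho.
\]
This is the lower bound in \eqref{sand}. It matches Step~1 when $\rho=0$, and Step~2 when $\rho\ge\max_iC_i$.
\end{proof}

To compare the three exact laws, fix $m\ge2$ and give each attacker the budget $R=g(Q)$. The worst joint rates and their leading terms are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Zero-mean attacks & Worst joint rate & $R\to0$ & $R\to\infty$\\ \hline
Independent & $g(mQ)$ & $m^2R$ & $mR$\\
Key of rate zero & $m^2R$ & $m^2R$ & $m^2R$\\
Arbitrarily dependent & $R+(m^2-1)Q/2$ & $(m^2-1)\sqrt R$ & $m^2R$
\end{tabular}
\end{center}

A single shared bit suffices for the second row: take constant whitened footprints $\pm\sqrt{2R}$ with a common sign. For large budgets, this bit is asymptotically as effective as unlimited coordination. For small budgets it has no first-order effect, whereas a key of rate about $\sqrt R$ changes the order of the joint rate from $R$ to $\sqrt R$.

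For $R>0$, jointly Gaussian attacks cannot attain the third row. Indeed, the covariance of $\bxi_{[m]}$ is at most $m$ times the sum of the individual covariances. The latter matrix is the covariance of a sum of $m$ independent copies of each attack. For zero-mean jointly Gaussian attacks, \eqref{super} and \eqref{main} therefore bound the joint rate by $g(m^2Q)$. This is strictly smaller than the third row, and it is of order $R$ as $R\to0$.

We have not determined $F(\rho)$ for $0<\rho<\max_iC_i$. For $m\ge2$ and equal budgets, the two sides of \eqref{sand} differ by a factor of at most $m^2/(m^2-1)$.

We turn to the dual question: What budget can be granted to each attacker if the joint rate must not exceed a given level?

\begin{corollary}\label{c1}
Let $R>0$, and consider zero-mean attacks. The largest $R_0$ such that $\mathsf R(\{i\})\le R_0$ for all $i$ guarantees $\mathsf R([m])\le R$ is
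\[
R_0=\begin{cases}
g\left(g^{-1}(R)/m\right),&\text{for independent attacks},\\
R/m^2,&\text{for attacks with a key of rate zero},\\
g(q),&\text{for arbitrarily dependent attacks},
\end{cases}
\]
where $q>0$ is the unique solution of $m^2q-\ln(1+q)=2R$.
\end{corollary}

\begin{proof}
For a common budget, each of \eqref{main}, \eqref{zero}, and \eqref{full} is a continuous function of the budget that increases strictly from $0$ to $\infty$. Setting it equal to $R$ gives the stated value.
\end{proof}

The KL divergence does not determine the probability of detection at a finite horizon. Is there a superposition law for that probability itself? Fix a horizon and a false-alarm probability $\alpha\in(0,1)$. Since whitening is invertible, the best detection probability against a whitened footprint $\bxi$ is
\[
\pi_{\bxi}(\alpha)=\max\left\{\E\,\tau(\bxi+\bz):\ \tau:\mathbb{R}^d\to[0,1]\text{ measurable},\ \E\,\tau(\bz)\le\alpha\right\}.
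\]
It lies in $[\alpha,1)$, because both densities are positive. The detectability index is
\[
\delta_{\bxi}(\alpha)=\Phi^{-1}(\pi_{\bxi}(\alpha))-\Phi^{-1}(\alpha).
\]

\begin{theorem}\label{t3}
For every $\bxi\in\mathbb{R}^d$, the index $\delta_{\bxi}(\alpha)$ is nonincreasing in $\alpha$. For mutually independent attacks with arbitrary means, at every horizon and for every $\alpha\in(0,1)$,
\begin{equation}\label{roc}
\delta_{\bxi_1+\cdots+\bxi_m}(\alpha)\le\delta_{\bxi_1}(\alpha)+\cdots+\delta_{\bxi_m}(\alpha).
\end{equation}
Equality holds when the footprints are nonnegative multiples of one deterministic signal.
\end{theorem}

\begin{proof}
For the first claim, we may assume that $\bxi$ is not almost surely zero. The log-likelihood ratio
\[
\phi(x)=\ln\E\exp\left(x^{\mathrm T}\bxi-\bxi^{\mathrm T}\bxi/2\right)
\]
is then finite, convex, real-analytic, and nonconstant. Hence it is unbounded above, and its level sets have measure zero. It follows that $s\mapsto\Phi^{-1}(\Pr[\phi(\bz)\le s])$ is a continuous increasing bijection from $(\inf\phi,\infty)$ to $\mathbb{R}$. Lemma~\ref{ehr}, applied to the sublevel sets of $\phi$ as in \cite{PV18}, shows that this function is concave. Its inverse $\psi$ is therefore convex and increasing.

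The statistic $T=\psi^{-1}\circ\phi$ is defined almost everywhere. It is standard Gaussian in the absence of an attack. Under attack it has density $f=\mathrm e^{\psi}\Phi'$, whose distribution function we denote by $W$. By the Neyman--Pearson lemma, the test $T>s$ is optimal at $\alpha=\Phi(-s)$, so
\[
\delta_{\bxi}(\Phi(-s))=s-\Phi^{-1}(W(s)).
\]
The derivative in $s$ is $1-f(s)/J(W(s))$, where $J=\Phi'\circ\Phi^{-1}$. With $J(0)=J(1)=0$, the function $J$ is concave and nonnegative on $[0,1]$. It remains to show that $f(s)\le J(W(s))$. This is a one-dimensional instance of Caffarelli's contraction principle \cite{Caf00}, and we check it directly.

A supporting line of $\psi$ at $s$ gives $\lambda>0$ and $\mu\in\mathbb{R}$ such that $f(x)\ge\lambda\Phi'(x-\mu)$ for all $x$, with equality at $x=s$. Integration shows that $\lambda\le1$, and that $W(s)=\lambda\Phi(s-\mu)+(1-\lambda)p$ for some $p\in[0,1]$. By concavity,
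\[
J(W(s))\ge\lambda J(\Phi(s-\mu))=\lambda\Phi'(s-\mu)=f(s).
\]
This proves the first claim.

For \eqref{roc}, we chain two tests, as in the group privacy argument of \cite{DRS22}. By induction, it suffices to take $m=2$. Let $\E\,\tau(\bz)\le\alpha$, and define the test $\tau'(x)=\E\,\tau(x+\bxi_1)$. Its false-alarm probability is at most $\alpha'=\pi_{\bxi_1}(\alpha)$. By independence,
\[
\E\,\tau(\bxi_1+\bxi_2+\bz)=\E\,\tau'(\bxi_2+\bz)\le\pi_{\bxi_2}(\alpha').
\]
Thus $\delta_{\bxi_1+\bxi_2}(\alpha)\le\delta_{\bxi_1}(\alpha)+\delta_{\bxi_2}(\alpha')$. Since $\alpha'\ge\alpha$, the first claim gives \eqref{roc}. Finally, the index of a deterministic vector is its Euclidean length, which gives the stated equality.
\end{proof}

The upper bounds in Theorems~\ref{t1}--\ref{t3} use only that the nominal output is Gaussian with nonsingular covariances, and that the footprints are additive and jointly independent of it. They therefore also hold for single-output linear Gaussian systems of higher order with such covariances, in open or closed loop. The first-order model was used only to produce the footprints that attain the bounds.

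\section{Conclusion}

We have studied how KL stealthiness behaves when injection attacks that are jointly independent of a Gaussian nominal output are added together. For independent zero-mean attacks, divergence power is fractionally subadditive, which yields the exact worst case under any family of coalition budgets. For attackers sharing a key, the worst case has been found at zero key rate and above an explicit threshold. The exact value at intermediate key rates remains open, as does the corresponding question for non-Gaussian nominal outputs.

\end{document}
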